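\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\cov}{cov}

\title{How consistent social power affects the wisdom of crowds:\\
a proof by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social influence can make the average opinion of a group more accurate or less
accurate. Tian, Wang and Bullo studied this question for a finite group whose
independent unbiased estimates, with positive finite variances, are combined
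with nonrandom weights, called social power. Their main theorem says that no
allocation of power beats the plain average when the variances are all equal,
that every gap-consistent allocation beats it otherwise, and that
inverse-variance weighting is the unique optimum. We prove all three statements
by completing one square. Its center depends on a free constant, and for a
suitable value of that constant the comparison holds separately for each
individual. The proof uses no calculus, no sorting and no correlation
inequality. We also give proofs of a few lines for the two theorems of the same
authors on undermining the wisdom.
\end{abstract}

\section{Introduction}\label{S1}

\paragraph*{Problem description and motivation}
When the members of a group repeatedly average one another's estimates, the
collective estimate turns from a plain average of the initial estimates into a
weighted one. The weights are the members' social power. For independent
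unbiased estimates, the group becomes wiser exactly when this change of weights
lowers the variance.

The main theorem of Tian, Wang and Bullo~\cite[Theorem~3.3]{TWB} identifies the
best weights and a whole region of good ones. The region is described by
gap-consistency: more accurate individuals get at least as much power, but no
ratio of powers is more extreme than the corresponding ratio of accuracies. In
the proofs known to us, the best weights and the good weights are treated by
different arguments, and the second takes most of the work. This paper shows
that the elementary identity which finds the best weights also settles the whole
region.

\paragraph*{Literature review}
Experiments have found both harmful~\cite{LRSH} and helpful~\cite{BBC} effects
of social influence, and Golub and Jackson~\cite{GJ} analyzed the limit of large
groups. The finite-group formulation used here is that of~\cite{TWB}. There, the
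improvement statement rests on a lemma proved in an appendix by sorting the
individuals, applying the mean value theorem and estimating the gradient at an
intermediate point. The optimum is found by Lagrange multipliers. Later papers
treat signed networks and correlated estimates~\cite{RA}, and biased
estimates~\cite{TSFWJ}.

The closest other work comes from statistics. The optimality of inverse-variance
weights is classical~\cite{Aitken}. Bryan, Zhou and Li~\cite{BZL}, taking a
viewpoint that they attribute to Szroeter~\cite{Szroeter}, ask which fixed
weights make weighted least squares at least as efficient as ordinary least
squares. For the estimation of a mean, their Proposition~1 is the improvement
statement with a weak inequality. They write the change of variance as a sum of
two covariances and determine the sign of each by the covariance form of
Chebyshev's sum inequality. This is the simplest earlier argument that we know.
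Their Theorem~1 gives a weaker condition on the weights, which is exact when all
regression designs are allowed.

Our ingredients are old. Completing the square is a textbook route to the
optimal weights. Comparing two vectors with the same sum through a threshold is
the device of the Neyman--Pearson lemma~\cite{NP}. The division of the group
into those with more and those with less than an equal share of power is already
used in~\cite{TWB}.

\paragraph*{Contributions}
First, we prove~\cite[Theorem~3.3]{TWB} in full, including the strict inequality
and the case of tied variances (Theorem~\ref{T1}). The step that we contribute
is to leave the center of the completed square unnormalized and to choose it
from the allocation under study. For a gap-consistent allocation and variances
that are not all equal, no square then increases and at least one decreases. The
proof quotes no other result. Remark~\ref{R2} compares it with the two earlier
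arguments.

Second, we reprove both theorems of~\cite{TWB} on undermining the wisdom. One
follows from the same square with another constant (Theorem~\ref{T2}). The other
says that if all nonuniform allocations in one ordering improve the wisdom, then
all those in the reverse ordering undermine it. We replace its long computation
by one use of convexity (Theorem~\ref{T3}).

Finally, as complements that the theorems do not need, we recover the weaker
condition of~\cite{BZL} as a sufficient condition for strictly improving a mean,
and the select-crowd and hierarchy criteria of~\cite{TWB}. One of the latter is
stated for distinct variances, because it can fail with ties (Remark~\ref{R3}).
We do not revisit the enumeration algorithm of~\cite{TWB} or its applications to
particular dynamics.

\paragraph*{Paper organization}
Section~\ref{S2} recalls the model. Section~\ref{S3} proves the main theorem and
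states the complements, and Section~\ref{S4} treats undermining.
Section~\ref{S5} concludes. The appendices concern only the complements.

\paragraph*{Notation}
Let $n\geq2$, and let $\mathbf{1}_n$ be the vector of $n$ ones. We write
$\Delta_n=\{z\in\mathbb{R}^n\mid z\geq0,\ \sum_i z_i=1\}$ and
$u=\mathbf{1}_n/n$. For a permutation $\tau=(\tau_1,\dots,\tau_n)$ of
$(1,\dots,n)$, its reverse is $\bar\tau=(\tau_n,\dots,\tau_1)$, and
\[
\Delta_n^{\tau}=\{z\in\Delta_n\setminus\{u\}\mid
z_{\tau_1}\geq\dots\geq z_{\tau_n}\}.
\]
Results of~\cite{TWB} are quoted and numbered as in its arXiv version.

\section{Mathematical formulation of collective wisdom under social
influence}\label{S2}

Individuals $1,\dots,n$ hold independent initial estimates
$y_1(0),\dots,y_n(0)$ of a number $\mu$. The estimate $y_i(0)$ has mean $\mu$
and variance $\sigma_i^2\in(0,\infty)$, and $1/\sigma_i^2$ is called the
accuracy of $i$. An influence system transforms the estimates into
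\begin{equation}\label{sys}
\lim_{t\to\infty}y(t)=Vy(0),
\end{equation}
where $V$ is a fixed row-stochastic matrix. The average of the final estimates
is $\sum_i x_iy_i(0)$, where $x=V^{\top}u\in\Delta_n$ is the social power
allocation. Put
\[
\E(z)=\sum_{i=1}^n\sigma_i^2z_i^2 .
\]
The average estimate has variance $\E(u)$ before the interaction and $\E(x)$
after it.

\begin{definition}[Effects on the wisdom {\cite[Definition~2.1]{TWB}}]
System~\eqref{sys}, or its allocation $x$,
\begin{enumerate}
\item \emph{improves} the wisdom if $\E(x)<\E(u)$;
\item \emph{optimizes} the wisdom if $x$ minimizes $\E$ on $\Delta_n$;
\item \emph{undermines} the wisdom if $\E(x)>\E(u)$.
\end{enumerate}
\end{definition}

All three notions refer to the limit in~\eqref{sys}, so we omit the qualifier
``asymptotically'' used in~\cite{TWB}.

\section{The role of individual targets in improving and optimizing the
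wisdom}\label{S3}

\subsection{Consistency notions and the completed square}

\begin{definition}[Consistent allocations {\cite[Definition~3.1]{TWB}}]
\label{D2}
An allocation $x\in\Delta_n$ is
\begin{enumerate}
\item \emph{ordering-consistent} if $\sigma_i^2\geq\sigma_j^2$ implies
$x_i\leq x_j$, and $x\neq u$ unless all variances are equal;
\item \emph{gap-consistent} if, in addition, $\sigma_i^2\geq\sigma_j^2$ implies
$x_i\sigma_i^2\geq x_j\sigma_j^2$;
\item \emph{maximally consistent} if its entries are positive and
$x_i\sigma_i^2=x_j\sigma_j^2$ for all $i,j$.
\end{enumerate}
\end{definition}

Let $h=\sum_i1/\sigma_i^2$. For every $c\in\mathbb{R}$ and every
$z\in\Delta_n$,
\begin{equation}\label{sq}
\E(z)=\sum_{i=1}^n\sigma_i^2\Bigl(z_i-\frac{c}{\sigma_i^2}\Bigr)^2+2c-c^2h,
\end{equation}
because the sum expands to $\E(z)-2c\sum_iz_i+c^2h$ and $\sum_iz_i=1$. We call
$c/\sigma_i^2$ the \emph{target} of individual $i$. The term $2c-c^2h$ does not
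depend on $z$, so moving powers closer to their targets lowers the variance,
whatever the value of $c$.

\subsection{The effects of consistent allocations}

\begin{theorem}[Consistency improves or optimizes the wisdom
{\cite[Theorem~3.3]{TWB}}]\label{T1}
Let system~\eqref{sys} have allocation $x\in\Delta_n$ and variances
$\sigma_1^2,\dots,\sigma_n^2>0$.
\begin{enumerate}
\item If $x$ improves the wisdom, then the variances are not all equal.
\label{T1a}
\item If the variances are not all equal and $x$ is gap-consistent, then $x$
improves the wisdom. \label{T1b}
\item The allocation $x$ optimizes the wisdom if and only if it is maximally
consistent. In that case $x=x^*$, where $x_i^*=1/(h\sigma_i^2)$, and
$\E(x)=1/h$. \label{T1c}
\end{enumerate}
\end{theorem}

\begin{proof}
Regarding~\ref{T1a} and~\ref{T1c}, take $c=1/h$. Then~\eqref{sq} reads
$\E(z)=\sum_i\sigma_i^2(z_i-x_i^*)^2+1/h$, so $x^*\in\Delta_n$ is the unique
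minimizer and the minimum is $1/h$. It is also the only point of $\Delta_n$ at
which $x_i\sigma_i^2$ is independent of $i$. This proves~\ref{T1c}. Equal
variances give $x^*=u$, which proves~\ref{T1a}.

Regarding~\ref{T1b}, we have $x\neq u$, so some entry of $x$ exceeds $1/n$. Take
\[
c=\max\{x_j\sigma_j^2\mid x_j>1/n\},
\]
attained at $j=k$. If $x_i>1/n$, then $x_i\sigma_i^2\leq c$ by the choice of
$c$. If $x_i<1/n$, then $x_i<x_k$, so $\sigma_i^2>\sigma_k^2$ by
ordering-consistency and $x_i\sigma_i^2\geq c$ by gap-consistency. Hence every
$i$ with $x_i\neq1/n$ satisfies
\[
\frac1n<x_i\leq\frac{c}{\sigma_i^2}
\qquad\text{or}\qquad
\frac{c}{\sigma_i^2}\leq x_i<\frac1n .
\]
In both cases $x_i$ is strictly closer to its target than $1/n$ is.
By~\eqref{sq}, $\E(x)<\E(u)$.
\end{proof}

Thus a gap-consistent system moves each individual's power from the equal share
toward a target proportional to that individual's accuracy, and nobody
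overshoots.

\begin{remark}[Why the constant is left free]\label{R1}
The usual center $x^*$ does not give a termwise comparison. For variances
$(1,2,3)$, the allocation $x=(3/8,3/8,1/4)$ is gap-consistent, but individual~2
moves away from its optimal share: $x_2^*=3/11<1/3<x_2$. The proof takes $c=3/4$
instead. All three individuals move toward the targets $(3/4,3/8,1/4)$, which
sum to $11/8$ and so do not form an allocation.
\end{remark}

\begin{remark}[Comparison with the earlier proofs]\label{R2}
The proof of statement~\ref{T1b} in~\cite{TWB} shows that $x$ is positive, sorts
the individuals and passes to ratios of neighbors. It then applies the mean
value theorem, shows that the entries of the gradient at the intermediate point
are monotone, finds a strict gap between two of them and bounds two partial
sums. Statements~\ref{T1a} and~\ref{T1c} have separate proofs.

In our notation, the argument of~\cite[equation~(6) and Proposition~1]{BZL}
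starts from
\begin{equation}\label{cov}
\E(x)-\E(u)=n\cov\bigl(x,(x_i\sigma_i^2)_i\bigr)
+\cov\bigl(x,(\sigma_i^2)_i\bigr),
\end{equation}
where the covariances are taken over a uniformly chosen index. It then uses
twice the fact that oppositely ordered sequences have nonpositive covariance,
which is usually proved by a double sum over
pairs~\cite[Section~2.17]{HLP}. To reach Theorem~\ref{T1} along this route, one
adds the equality case of that inequality for strictness, and a separate
argument for~\ref{T1a} and~\ref{T1c}.

In the proof above, that separate argument, namely~\eqref{sq}, is the only
computation. The decomposition~\eqref{cov}, both uses of the covariance
inequality and its equality case are replaced by one choice of $c$.
\end{remark}

\subsection{The effects of wider gaps and ordered allocations}

An individual may overshoot its target and still end up closer to it. This
accounts for the weaker condition of~\cite[Theorem~1]{BZL}, which for positive
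$x$ reads $1\leq x_j/x_i\leq2\sigma_i^2/\sigma_j^2-1$ whenever
$\sigma_i^2\geq\sigma_j^2$.

\begin{lemma}[Wider gaps still improve the wisdom]\label{L1}
Suppose that the variances are not all equal, that $x$ is ordering-consistent,
and that
\begin{equation}\label{wide}
(x_i+x_j)\sigma_j^2\leq2x_i\sigma_i^2
\quad\text{whenever}\quad\sigma_i^2\geq\sigma_j^2 .
\end{equation}
Then $x$ improves the wisdom.
\end{lemma}

Appendix~\ref{A1} derives this from~\eqref{sq}. The signs of the two covariances
in~\eqref{cov} no longer suffice here: for variances $(1,2)$ and $x=(3/4,1/4)$,
the lemma applies although the first covariance is positive.

The remaining improvement criteria of~\cite{TWB} involve only the ordering and
the support of $x$. Put $s_j^{\tau}=\sum_{r=1}^j\sigma_{\tau_r}^2$. The group
admits a \emph{$\tau$-hierarchy} if $s_j^{\tau}<j^2\E(u)$ for $1\leq j<n$.

\begin{lemma}[Orderings that improve the wisdom {\cite[Lemma~3.4]{TWB}}]
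\label{L2}
Let $\tau$ be a permutation and let $1\leq m\leq n$. All $x\in\Delta_n^{\tau}$
that vanish outside $\{\tau_1,\dots,\tau_m\}$ improve the wisdom if and only if
$s_j^{\tau}<j^2\E(u)$ for $1\leq j\leq\min\{m,n-1\}$.
\end{lemma}

The original proof of this lemma, by convex combinations, is already simple. For
completeness, Appendix~\ref{A2} gives one by summation by parts.

\begin{corollary}[Select crowds and hierarchies; cf.\
{\cite[Theorems~3.5 and~3.7(i),(ii)]{TWB}}]\label{C1}
Let $\tau$ be a permutation.
\begin{enumerate}
\item If $1\leq m<n$ and $\sigma_{\tau_j}^2<(2j-1)\E(u)$ for all $j\leq m$, then
every $x\in\Delta_n^{\tau}$ with $x_{\tau_{m+1}}=0$ improves the wisdom.
\label{C1a}
\item Suppose that the group admits a $\tau$-hierarchy. Let $\tau'$ arise from
$\tau$ by zero or more swaps, each exchanging an individual with a later one
whose variance is no larger. Then every $x\in\Delta_n^{\tau'}$ improves the
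wisdom. \label{C1b}
\item If $\sigma_1^2<\dots<\sigma_n^2$, then all ordering-consistent allocations
improve the wisdom if and only if the group admits the $(1,\dots,n)$-hierarchy.
\label{C1c}
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{L2}. Regarding~\ref{C1a}, use $\sum_{r=1}^j(2r-1)=j^2$.
Regarding~\ref{C1b}, such a swap increases no partial sum $s_j^{\tau}$.
Regarding~\ref{C1c}, the ordering-consistent allocations form the set
$\Delta_n^{(1,\dots,n)}$.
\end{proof}

\begin{remark}[Tied variances]\label{R3}
Statement~\ref{C1c} appears in~\cite[Theorem~3.7(i)]{TWB} with ties allowed.
With Definition~\ref{D2}, the ``only if'' direction can then fail. For variances
$(1,1,3)$, the ordering-consistent allocations are $x=(a,a,1-2a)$ with
$1/3<a\leq1/2$, and
\[
\E(x)-\E(u)=14\Bigl(a-\frac13\Bigr)\Bigl(a-\frac{11}{21}\Bigr)<0 .
\]
Yet there is no hierarchy, since every variance exceeds $\E(u)=5/9$. If
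ordering-consistency is read as $x\in\Delta_n^{(1,\dots,n)}$, as in the proof
in~\cite{TWB}, the statement holds with ties and is the case $m=n$ of
Lemma~\ref{L2}. Theorem~\ref{T1} is not affected.
\end{remark}

\section{The role of reversed orderings in undermining the wisdom}\label{S4}

Identity~\eqref{sq} also shows that the variance rises when the individuals move
away from their targets.

\begin{theorem}[Favoring the less accurate undermines the wisdom
{\cite[Theorem~4.1]{TWB}}]\label{T2}
If $\sigma_{\tau_1}^2\leq\dots\leq\sigma_{\tau_n}^2$, then every
$x\in\Delta_n^{\bar\tau}$ undermines the wisdom.
\end{theorem}

\begin{proof}
Relabel so that $\tau=(1,\dots,n)$. Then $\sigma_i^2$ and $x_i$ are both
nondecreasing in $i$, and $x\neq u$. Let $k$ be the first index with $x_k>1/n$,
and take $c=\sigma_k^2/n$. We have
\[
x_i\leq\frac1n\leq\frac{c}{\sigma_i^2}\quad\text{for }i<k,
\qquad
\frac{c}{\sigma_i^2}\leq\frac1n<x_i\quad\text{for }i\geq k .
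\]
No $x_i$ is closer to its target than $1/n$ is, and $x_k$ is strictly farther.
By~\eqref{sq}, $\E(x)>\E(u)$.
\end{proof}

For the next theorem, we pair an allocation with its normalized complement,
which ranks the individuals in the opposite order.

\begin{theorem}[Reversing an improving ordering undermines the wisdom
{\cite[Theorem~4.2]{TWB}}]\label{T3}
Let $\tau$ be a permutation. If every allocation in $\Delta_n^{\tau}$ improves
the wisdom, then every allocation in $\Delta_n^{\bar\tau}$ undermines it.
\end{theorem}

\begin{proof}
Let $x\in\Delta_n^{\bar\tau}$ and $z=(\mathbf{1}_n-x)/(n-1)$. The entries of $z$
are nonnegative, sum to $1$, are not all equal and are ordered oppositely to
those of $x$. So $z\in\Delta_n^{\tau}$ and $\E(z)<\E(u)$. Since
$u=\frac1nx+\frac{n-1}{n}z$, the convexity of the square gives
\[
n\E(u)\leq\E(x)+(n-1)\E(z)<\E(x)+(n-1)\E(u).
\]
Hence $\E(x)>\E(u)$.
\end{proof}

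Unlike the original proof, this one does not need the description of the
improving orderings in Lemma~\ref{L2}.

\section{Conclusions}\label{S5}

For independent unbiased estimates and fixed weights, the collective variance
is, up to an additive constant, a weighted squared distance from any multiple of
the vector of accuracies. One multiple is the optimal allocation. Others, chosen
from the given allocation, show one individual at a time that a nonuniform
gap-consistent allocation improves the wisdom and that a nonuniform allocation
ordered against accuracy undermines it. The termwise comparison relies on the
absence of cross terms in the variance, so it does not directly extend to the
correlated estimates considered in~\cite{RA}.

\appendix

\section{Proof of Lemma~\ref{L1}}\label{A1}

Put $b_i=\sigma_i^2(x_i+1/n)/2$. When $z$ passes from $u$ to $x$, the $i$th
summand of~\eqref{sq} changes by $2(x_i-1/n)(b_i-c)$. Since $x\neq u$, we may
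take $c=\min\{b_i\mid x_i<1/n\}$, attained at $i=k$. The change is then
nonpositive whenever $x_i\leq1/n$. If $x_j>1/n$, then $\sigma_j^2<\sigma_k^2$ by
ordering-consistency, and~\eqref{wide} gives
\[
2b_j=\sigma_j^2(x_j+x_k)+\sigma_j^2\Bigl(\frac1n-x_k\Bigr)
<2\sigma_k^2x_k+\sigma_k^2\Bigl(\frac1n-x_k\Bigr)=2c .
\]
The $j$th summand therefore decreases strictly. At least one such $j$ exists, so
$\E(x)<\E(u)$. \qed

\section{Proof of Lemma~\ref{L2}}\label{A2}

Relabel so that $\tau=(1,\dots,n)$, and write $s_j=s_j^{\tau}$.

\emph{Necessity.} As in~\cite{TWB}, for $j\leq\min\{m,n-1\}$ give power $1/j$ to
each of the first $j$ individuals. This allocation is of the stated kind, and
its variance is $s_j/j^2$.

\emph{Sufficiency.} Put $x_{n+1}=0$ and $d_j=x_j^2-x_{j+1}^2\geq0$. Then $d_j=0$
for $j>m$, and $d_j>0$ for some $j\leq\min\{m,n-1\}$ because $x\neq u$. Also
$s_n=n^2\E(u)$. Summing by parts twice,
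\[
\frac{\E(x)}{\E(u)}=\sum_{j=1}^n\frac{s_jd_j}{\E(u)}
<\sum_{j=1}^nj^2d_j
=\sum_{j=1}^n(2j-1)x_j^2
\leq\sum_{j=1}^nx_j\Bigl(x_j+2\sum_{r<j}x_r\Bigr)
=\Bigl(\sum_{j=1}^nx_j\Bigr)^2=1,
\]
where the second inequality uses $x_r\geq x_j\geq0$ for $r<j$. \qed

\begin{thebibliography}{99}

\bibitem{Aitken}
A.~C. Aitken, \emph{On least squares and linear combination of observations},
Proc. Roy. Soc. Edinburgh, 55 (1936), pp.~42--48.

\bibitem{BBC}
J.~Becker, D.~Brackbill, and D.~Centola, \emph{Network dynamics of social
influence in the wisdom of crowds}, Proc. Natl. Acad. Sci. USA, 114 (2017),
pp.~E5070--E5076.

\bibitem{BZL}
J.~Bryan, H.~Zhou, and D.~Li, \emph{A compromise criterion for weighted least
squares estimates}, arXiv:2404.00753, version of October 2024. Also circulated
as \emph{Subscedastic weighted least squares estimates}.

\bibitem{GJ}
B.~Golub and M.~O. Jackson, \emph{Na\"{\i}ve learning in social networks and the
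wisdom of crowds}, Amer. Econ. J. Microecon., 2 (2010), pp.~112--149.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd ed.,
Cambridge University Press, 1952.

\bibitem{LRSH}
J.~Lorenz, H.~Rauhut, F.~Schweitzer, and D.~Helbing, \emph{How social influence
can undermine the wisdom of crowd effect}, Proc. Natl. Acad. Sci. USA, 108
(2011), pp.~9020--9025.

\bibitem{NP}
J.~Neyman and E.~S. Pearson, \emph{On the problem of the most efficient tests of
statistical hypotheses}, Philos. Trans. Roy. Soc. London Ser. A, 231 (1933),
pp.~289--337.

\bibitem{RA}
M.~A. Razaq and C.~Altafini, \emph{Wisdom of crowds effects under antagonistic
interactions and correlated opinions}, arXiv:2510.19123, 2025.

\bibitem{Szroeter}
J.~Szroeter, \emph{Exact finite-sample relative efficiency of suboptimally
weighted least squares estimators in models with ordered heteroscedasticity},
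J. Econometrics, 64 (1994), pp.~29--43. Cited through~\cite{BZL}.

\bibitem{TSFWJ}
Y.~Tian, A.~Sheng, A.~Fontan, L.~Wang, and K.~H. Johansson,
\emph{Susceptibility optimization for wisdom of crowds: A social power
reformulation and realization framework}, arXiv:2611.03240, 2026.

\bibitem{TWB}
Y.~Tian, L.~Wang, and F.~Bullo, \emph{How social influence affects the wisdom of
crowds in influence networks}, SIAM J. Control Optim., 61 (2023),
pp.~2334--2357; arXiv:2204.13610.

\end{thebibliography}

\end{document}
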